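# Optimal Decision Tree Design with Two States and Noisy Binary Tests Is PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**SUMMARY** The cost of a probabilistic decision tree is its expected number of tests plus $\rho$ times its error probability. This paper proves that exact minimization of this cost is PSPACE-complete with only two states and conditionally independent binary tests, for every fixed rational $\rho\ge500$. With four outcomes per test, the same holds for every fixed rational $\rho>2$, whereas the problem is trivial for $\rho\le2$. The hardness remains when tests can be repeated with independent outcomes. For repeatable tests with five outcomes and with $\rho$ given in the input, the two-state problem is EXPTIME-hard, so it unconditionally has no polynomial-time algorithm. All results concern the exact optimum, with probabilities written in binary.

## 1. Introduction

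A probabilistic decision tree identifies an unknown state by means of noisy tests. After each outcome it either selects another test or stops and names a state. A natural cost for such a tree is $W+\rho D$, where $W$ is the expected number of tests, $D$ is the error probability, and $\rho$ is a weight parameter.

Ohta and Kanaya [1] minimized this cost exactly by a branch-and-bound method with an entropy lower bound. Their experiment held the number of states, the number of outcomes and $\rho$ constant, and increased the number of tests. The computing time grew much more slowly than that of dynamic programming, but still exponentially. They also asked whether better lower bounds exist. Behind this lies the question of whether any bound, or any other method, can make exact design efficient when these three parameters are fixed.

There are reasons to hope so. For deterministic tests the design problem is NP-complete [2], but dynamic programming over sets of states [3] takes polynomial time when the number of states is fixed. For two states and one repeatable noisy test, the optimal rule is given by two thresholds [4]. When there is a choice of tests, simple rules are asymptotically optimal [5], [6], and for two states two tests suffice asymptotically [7].

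Earlier hardness results leave the question open. Partially observed Markov decision problems are PSPACE-complete [8], but they have many hidden states, which change with time. Test selection is $\mathrm{NP}^{\mathrm{PP}}$-hard in polytree models [9]. Optimal evaluation of a general Boolean formula was recently shown to be #P-hard and in PSPACE [10]. Markov decision processes with two possible environments are NP-hard to optimize [11], but they have an observable state that restricts the available actions. For the model of Ref. [1] with two states, the strongest earlier result known to us is #P-hardness. It follows from the hardness of computing the variational distance between product distributions [12], and it needs an exponentially large $\rho$.

This paper proves that the problem is PSPACE-complete with two states, binary tests and any fixed $\rho\ge500$. With four outcomes, any fixed $\rho>2$ suffices (Theorem 1). Unless the corresponding complexity classes collapse, optimal costs therefore have no short lower-bound proofs, and optimal trees have no small circuit descriptions. If tests are repeatable, have five outcomes, and $\rho$ belongs to the input, the problem is EXPTIME-hard (Theorem 2).

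The difficulty is that the model has very little structure. All tests cost the same and can be used in any order. The posterior is a single number, and the optimal cost is concave in it. We use this number at two scales. Its leading digits act as a clock, which makes each special test worth using at only one moment. Its later digits hold a running sum, and the second-order terms of the cost add up to the square of that sum.

Some ingredients are borrowed. Replacing an opponent by a coin is due to Papadimitriou [13], and quantified subset sum is a standard source of PSPACE-hardness [14]. The game in Sect. 6 is modeled on the stateless counter games of Ref. [15].

## 2. Preliminaries

The states are $0$ and $1$. A *decision table* consists of a prior $Q=(Q(0),Q(1))$ and $N$ tests. Test $t$ gives outcome $o$ under state $k$ with probability $P_t(o|k)$, and it has at most $b$ outcomes. All data, including $\rho$, are rational numbers written in binary. We use the model of Ref. [1].

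**Assumptions:** (1) Each test takes unit time, and naming the wrong state has loss 1. (2) Outcomes of different tests are independent given the state. (3) Each test is used at most once.

Different tests may have equal probabilities. The *weight* of a node is $w=(w_0,w_1)$, where $w_k$ is the probability that the state is $k$ and the node is reached. We write $|w|=w_0+w_1$. The *odds* are $w_1/w_0$, and their natural logarithm is $x(w)$. Outcome $o$ of test $t$ changes $w$ to $w^{t,o}=(P_t(o|0)w_0,\,P_t(o|1)w_1)$.

An internal node contributes $|w|$ to the tree cost, and a leaf naming state $k$ contributes $\rho w_{1-k}$. Let $C_{\rm opt}$ be the least cost. We consider two problems.

- COST: given a table and a rational $c$, is $C_{\rm opt}\le c$?
- ROOT: given a table and a test $t$, does some optimal tree begin with $t$?

Both belong to PSPACE. Indeed, recursive search has depth at most $N$, and all its values have a common denominator of polynomial length.

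In the *repeatable model*, Assumption (3) is dropped and repetitions give independent outcomes. Trees may then be infinite. Let $V(w)$ be the infimum of the cost in this model when the root has weight $w$. Then $V(Q)\le C_{\rm opt}$, and

$$V(w)=\min\Big\{\rho w_0,\ \rho w_1,\ \min_t\Big[|w|+\sum_oV(w^{t,o})\Big]\Big\}.\tag{1}$$

A *move* is the naming of a state or the execution of a test. Its *value* is the corresponding term in Eq. (1), and its *regret* is its value minus $V(w)$.

**Lemma 1:** In the repeatable model the following hold.

(i) $V$ is homogeneous and concave, and $|V(w)-V(w')|\le\rho\|w-w'\|_1$.

(ii) Let $L$ be defined on a set of weights closed under the tests. If $L(w)\le\rho\min(w_0,w_1)$ and $L(w)\le|w|+\sum_oL(w^{t,o})$ for all $w$ and $t$, then $L\le V$.

(iii) A tree containing a move of regret $R$ costs at least $V(Q)+R$.

**Proof:** (i) $V$ is an infimum of linear functions with nonnegative coefficients. By concavity,
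$$0\le V(w_0+h,w_1)-V(w)\le V(h,w_1)-V(0,w_1)\le\rho h.$$
The other coordinate is symmetric.

(ii) Apply the inequalities down to depth $h$ in a tree of finite cost. Then $L(w)$ is at most the cost plus $\rho$ times the total weight at depth $h$. This weight tends to zero.

(iii) Apply Eq. (1) along the path from the move to the root. □

## 3. A Balancing Game

A *quantified equation* is a sentence

$$\mathsf Q_1y_1\cdots\mathsf Q_ny_n:\quad a_0+a_1y_1+\cdots+a_ny_n=0,\tag{2}$$

where the $a_i$ are integers, $y_i\in\{-1,1\}$, and each $\mathsf Q_i$ is $\exists$ or $\forall$.

Deciding such sentences is PSPACE-hard. To see this, take a quantified Boolean formula with three literals per clause [16]. A clause holds exactly when its literals and two new innermost existential bits can sum to 3. Multiply the equation of the $c$-th clause by $6^c$ and add all the equations. No carries occur. Finally, write each bit as $(1+y_i)/2$ and clear denominators.

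**Definition:** Fix a rational $\beta\in(0,1)$. A *balancing game* has rational data $X_0,m_1,\dots,m_J$. Each step $j$ is marked as a *chance step* or a *choice step*. Let $e_1,\dots,e_J$ be independent fair signs. At a chance step, $s_j=e_j$. At a choice step, a *strategy* $\sigma$ selects $s_j\in\{-1,1\}$ as a function of $e_1,\dots,e_{j-1}$. Put

$$X_j=X_{j-1}+s_jm_j,\qquad \Phi(\sigma)=\mathbb E\sum_{j=1}^J\beta^js_jm_jX_{j-1}.\tag{3}$$

Chance steps contribute zero to this expectation.

We represent the variables of Eq. (2) in their order. A universal variable becomes one chance step, and an existential variable becomes a *triple* of consecutive choice steps. One further chance step ends the game.

A strategy is *consistent* if the three signs of every triple always agree. It is *winning* if, in addition, the resulting $y_i$ always satisfy the equation. A winning strategy exists exactly when the sentence is true.

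**Lemma 2:** From Eq. (2), one can compute in polynomial time the data of such a game and a rational $\Phi_0$ with the following property. Every winning strategy has $\Phi\le\Phi_0-1$, and every other strategy has $\Phi\ge\Phi_0+1$.

**Proof:** Put $\lambda_j=(1-\beta)\beta^j$ for $j<J$ and $\lambda_J=\beta^J$. These numbers sum to $\beta$. Since $2s_jm_jX_{j-1}=X_j^2-X_{j-1}^2-m_j^2$,

$$2\Phi=\Psi-\beta X_0^2-\sum_j\beta^jm_j^2,\qquad\text{where }\Psi=\mathbb E\sum_j\lambda_jX_j^2 .$$

It suffices to produce a gap of 4 in $\Psi$ at a computable position.

Let $A=\sum_{i=0}^n|a_i|$ and $\Lambda=2^J(A^2+4)$. Set $X_0=a_0$ and $m_J=0$. The step of a universal variable $y_i$ has size $a_i$. If an existential variable $y_i$ occupies steps $j,j+1,j+2$, put $f_i=\Lambda a_i/(\beta\lambda_j)$ and

$$m_j=M,\qquad m_{j+1}=f_i-M-M/\beta,\qquad m_{j+2}=a_i-f_i+M/\beta .$$

The large integer $M$ is chosen below.

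First consider a consistent strategy, and let $S_i=a_0+a_1y_1+\cdots+a_iy_i$. The triple of $y_i$ visits $S_{i-1}+y_iM$, then $S_{i-1}+y_i(f_i-M/\beta)$, and then $S_i$. Hence

$$\lambda_jX_j^2+\lambda_{j+1}X_{j+1}^2=(\lambda_j+\lambda_{j+1})S_{i-1}^2+2\Lambda a_iy_iS_{i-1}+\lambda_j\big[M^2+\beta(f_i-M/\beta)^2\big].$$

For a universal variable, $\mathbb E[y_iS_{i-1}]=0$. Also $\sum_{i=1}^n2a_iy_iS_{i-1}=S_n^2-\sum_{i=0}^na_i^2$. Therefore

$$\Psi=\Psi_0+\Lambda\,\mathbb ES_n^2+R,\qquad0\le R\le A^2,$$

where $\Psi_0$ is computable and independent of the strategy, and $R$ collects the terms $\lambda S_i^2$. A winning strategy has $\Psi\le\Psi_0+A^2$. Any other consistent strategy has $\mathbb ES_n^2\ge2^{-J}$, so that $\Psi\ge\Psi_0+A^2+4$.

Now consider an arbitrary strategy. Write $X_j=MY_j+Z_j$, where $Y_j$ and $Z_j$ do not involve $M$. Their absolute values are bounded by a computable number $B$ of polynomial length. If a triple starts at step $j$, then $|Y_j-Y_{j+1}|=1+1/\beta$ whatever the signs are. The Cauchy–Schwarz inequality gives

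$$Y_j^2+\beta Y_{j+1}^2\ge1+1/\beta .$$

Consistent signs attain equality in every triple and give $Y=0$ at all remaining steps.

At the first inconsistent triple, either $|Y_j|=1$ and $|Y_{j+1}|=2+1/\beta$, or $|Y_{j+2}|=2/\beta$. Thus $\mathbb E\sum_j\lambda_jY_j^2$ is larger for an inconsistent strategy than for a consistent one by at least $2^{2-J}\min_j\lambda_j$. The difference in $\Psi$ is then at least

$$2^{2-J}M^2\min_j\lambda_j-6MB^2 .$$

An $M$ of polynomial length makes this exceed $A^2+4$. □

## 4. Rounds of Tests

One step of the game will be played by a short subtree called a *round*. A round begins with a test called a *probe*, which has two parameters $(q,p)$. The round either identifies the state with certainty and stops, or ends at one of two nodes with weights

$$w^+=\big(qw_0,\ \gamma(1-p)w_1\big),\qquad w^-=\big(\gamma(1-q)w_0,\ pw_1\big).\tag{4}$$

Here $w$ is the starting weight, and $\gamma\in(0,1/16]$ is a rational constant. Put

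$$\pi=\frac{\gamma}{1+\gamma},\qquad\beta=2\pi\le\frac2{17}.$$

The *plain probe* has $q=p=\pi$, and it gives $w^+=w^-=\pi w$. We realize rounds in two ways.

**Binary tests, $\rho\ge500$.** Take $\gamma=1/16$. The probe has outcomes $+$ and $-$, with $P(+|0)=q$ and $P(-|1)=p$. There are two auxiliary tests $t_0$ and $t_1$. Test $t_k$ answers "yes" with probability $1/2$ under state $k$, and never under the other state.

After outcome $+$, the round executes $t_1$ up to four times. After outcome $-$, it does the same with $t_0$. At a "yes" it stops and names the confirmed state. Put $v=17/5$ and $\kappa=85/16$.

**Four outcomes, $\rho>2$.** Take $\gamma$ so small that $v=1/(1-\beta)$ is less than $\rho/2$. The round is a single probe. Its outcomes $+$ and $-$ have the probabilities in Eq. (4). Under state $k$, the remaining probability goes to an outcome that occurs only under $k$. Put $\kappa=(1-\gamma)v$.

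In both cases,

$$(\text{cost of the round})+v\big(|w^+|+|w^-|\big)=v|w|+\kappa\,\ell(w),\tag{5}$$

where

$$\ell(w)=(q-\pi)w_0+(p-\pi)w_1 .$$

For binary tests, the coefficient of $w_1$ on the left of Eq. (5) is
$$1+(1-p)(15/8+v/16)+p(4+v)=v+\kappa(p-1/17),$$
and that of $w_0$ is symmetric. For four outcomes, Eq. (5) follows from the identity

$$|w^+|+|w^-|=\beta|w|+(1-\gamma)\ell(w),\tag{6}$$

which holds in both cases. By Eq. (5), repeating plain rounds forever costs $v|w|$.

**Lemma 3:** There is a constant $\varepsilon>0$, depending only on $\rho$, with the following property. Consider the repeatable model with the auxiliary tests (if any), the plain probe, and other probes satisfying $|q-\pi|,|p-\pi|\le\varepsilon$. Let $|x(w)|\le\varepsilon$. Then every move at $w$ other than a probe has regret at least $\varepsilon|w|$. The same holds for every move that departs from a round begun at $w$.

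The proof is given in Appendix 1. Put $F(w)=V(w)-v|w|$. Under the hypotheses of the lemma, the value of a probe at $w$ is

$$v|w|+\kappa\ell(w)+F(w^+)+F(w^-),\tag{7}$$

and $V(w)$ is the minimum of this expression over the probes.

## 5. Hardness of Optimal Tree Design

Take a game from Lemma 2, with the constant $\beta$ of Sect. 4. Let $\eta>0$ be small, and let $\xi=\eta^3$.

In this section, $O(\cdot)$ hides a factor that is at most $2^{\rm poly}$ in the length of the game and is independent of $\eta$ and of the strategy. Every requirement that $\eta$ be small is therefore met by some $\eta=2^{-\rm poly}$. We work in the repeatable model until the proof of Theorem 1.

First we define the clock. Let $g=\gamma/(1-\gamma^2)$ and $r_j=1+3^{-j}\eta$ for $0\le j\le J$. For $1\le j\le J$, put

$$z_j=r_j/r_{j-1},\qquad q_j=\pi+g(1/z_j-1),\qquad p_j=\pi+g(z_j-1).$$

Since $\pi=g(1-\gamma)$, we have $\gamma(1-p_j)=z_jq_j$ and $p_j=z_j\gamma(1-q_j)$. Thus a round with probe $(q_j,p_j)$ multiplies the odds by $z_j$ at both of its ends. The prior $Q$ has odds $r_0$.

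Define vectors $d^j$ by $d^J=(0,0)$ and

$$d_0^{j-1}=q_j-\pi+\big(\gamma+(1-\gamma)q_j\big)d_0^j,\qquad d_1^{j-1}=p_j-\pi+\big(\gamma+(1-\gamma)p_j\big)d_1^j .\tag{8}$$

Put $h_k^j=1+(1-\gamma)d_k^j$. Then $h_k^j=1+O(\eta)$.

The *probes of step $j$* have the form $(q_j+\Delta_0,\ p_j+\Delta_1)$. A choice step has one probe for each $s\in\{-1,1\}$, with

$$\Delta_1=g\xi sm_j,\qquad\Delta_0=-r_{j-1}\frac{h_1^j}{h_0^j}\Delta_1 .\tag{9}$$

A chance step has one probe, with

$$\Delta_0=\Delta_1=-\frac{\pi\xi m_j}{1+\gamma}.\tag{10}$$

The table consists of these probes, the plain probe and the auxiliary tests. It can be computed in polynomial time.

For a strategy $\sigma$, let $T_\sigma$ be the following tree. Its $j$-th round, for $j\le J$, uses a probe of step $j$. The outcome $\pm$ of that probe is read as $e_j$, and at choice steps $\sigma$ selects the probe. All later rounds are plain. Let $C(\sigma)$ be the cost of $T_\sigma$.

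By Eq. (4), a round with a probe of step $j$ adds the following amounts to $x$ at its two ends:

$$\ln z_j-\frac{\Delta_0+\gamma\Delta_1}{\pi}+O(\xi\eta)\quad(+),\qquad\ln z_j+\frac{\gamma\Delta_0+\Delta_1}{\pi}+O(\xi\eta)\quad(-).$$

By Eqs. (9) and (10), each amount equals $\ln z_j+\xi s_jm_j+O(\xi\eta)$. Hence a node of $T_\sigma$ at the end of round $j\le J$ satisfies

$$x(w)=\ln r_j+\xi X_j+O(\xi\eta),\qquad w_k=\tfrac12\pi^j+O(\eta).\tag{11}$$

The next two lemmas show that no tree gains by ignoring the clock. Put $G(w)=\kappa g|w|\,x(w)^2/6$.

**Lemma 4:** If $|x(w)|\le3\eta$, then $F(w)\ge-G(w)-O(\eta^3)|w|$.

**Proof:** Give a probe of step $i$ the *drift* $\delta=\ln z_i\in[-\eta,0]$, and give the plain probe drift 0. A round adds $\delta+O(\eta^3)$ to $x$. By Eq. (6), it multiplies the total weight by $\beta+O(\eta)$. Moreover,

$$\ell(w)=g\big[w_0(e^{-\delta}-1)+w_1(e^\delta-1)\big]+O(\eta^3)|w|.$$

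Using $w_1-w_0=|w|\tanh(x/2)$, we obtain for $|x|\le\varepsilon$

$$\kappa\ell(w)=\frac{\kappa g|w|}2\Big[\delta x+\delta^2+O\big((\eta+|x|)^3\big)\Big],\tag{12}$$

and therefore

$$\kappa\ell(w)-G(w^+)-G(w^-)=\frac{\kappa g|w|}2\Big[\delta x+\delta^2-\frac\beta3(x+\delta)^2+O\big((\eta+|x|)^3\big)\Big].\tag{13}$$

The minimum over real $\delta$ of the quadratic in Eq. (13) is $-x^2/(4-4\beta/3)$, which is at least $-x^2/3$. Thus, for every probe,

$$\kappa\ell(w)\ge G(w^+)+G(w^-)-G(w)-O\big((\eta+|x|)^3\big)|w| .$$

Expand Eq. (7) with minimizing probes for $H=\lceil\eta^{-1/2}\rceil$ rounds. After $i$ rounds, $|x|\le(3+2i)\eta$ and the total weight is at most $2^{-i}|w|$. In particular, Lemma 3 applies throughout.

The $G$ terms telescope, and the final ones are nonnegative. The errors sum to $O(\eta^3)|w|$. The final $F$ terms total at least $-v2^{-H}|w|$, because $V\ge0$. □

**Lemma 5:** Every tree of cost at most $V(Q)+\eta^3$ agrees with some $T_\sigma$ through round $J$, and costs at least $C(\sigma)$. In particular, $V(Q)=\min_\sigma C(\sigma)$.

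**Proof:** Consider a node of some $T_\sigma$ at the start of round $j\le J+1$. Put $\bar x=3^{1-j}\eta$, so that $x=\bar x+O(\eta^2)$.

A probe of step $i$ has drift $-u\bar x+O(\eta^2)$, where $u=\frac23\,3^{j-i}$. The plain probe has $u=0$. By Eq. (7), Lemma 4 and Eq. (13), the value of the probe is at least

$$v|w|+\frac{\kappa g|w|}2\big[\varphi(u)\bar x^2-O(\eta^3)\big],\qquad\varphi(u)=u^2-u-\frac\beta3(1-u)^2 .\tag{14}$$

There are two kinds of wrong probe.

- If $i<j$, then $u\ge2$ and $\varphi(u)\ge1$.
- If $i>j$, or if $j\le J$ and the probe is plain, then $0\le u\le2/9$. Hence $\varphi(u)\ge-14/81-2/51>-0.213$.

For $j\le J$, one can use a probe of step $j$ and then plain rounds forever. By Eq. (12), this gives

$$V(w)\le v|w|+\frac{\kappa g|w|}2\Big[-\frac29\bar x^2+O(\eta^3)\Big].$$

Since $2/9>0.222$, every wrong probe has regret greater than $\eta^3$ when $\eta$ is small. By Lemma 3, so does every other departure from these rounds. Lemma 1(iii), applied to the first departure, proves the agreement through round $J$.

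For $j=J+1$, Eq. (14) and $V(w)\le v|w|$ show that the plain probe is optimal. Then Eq. (7) gives $F(w)=\beta F(w)$, so $V(w)=v|w|$. No continuation is therefore cheaper than that of $T_\sigma$. □

**Lemma 6:** Let $\Gamma=\kappa g\xi^2/(2\beta)$. For any two strategies,

$$C(\sigma)-C(\sigma')=\Gamma\big[\Phi(\sigma)-\Phi(\sigma')+O(\eta)\big].$$

**Proof:** By Eq. (5), $C(\sigma)=v+\kappa\sum\ell(w)$, where the sum is over the starting nodes of rounds $1,\dots,J$. At a starting node of round $j$, Eqs. (4) and (8) give

$$\ell(w)+d^j\cdot(w^++w^-)-d^{j-1}\cdot w=h_0^j\Delta_0w_0+h_1^j\Delta_1w_1 .$$

Let $D_j(\sigma)$ be the sum of the right side over the $2^{j-1}$ starting nodes of round $j$. Telescoping gives the exact formula

$$C(\sigma)=v+\kappa\,d^0\cdot Q+\kappa\sum_{j=1}^JD_j(\sigma).\tag{15}$$

At a choice step, Eq. (9) makes the summand of $D_j$ equal to
$$g\xi s_jm_jh_1^j\,(w_1-r_{j-1}w_0).$$
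By Eq. (11), $w_1-r_{j-1}w_0=\frac12\pi^{j-1}\xi X_{j-1}+O(\xi\eta)$. Hence

$$\kappa D_j(\sigma)=\Gamma\beta^j\,\mathbb E[s_jm_jX_{j-1}]+O(\xi^2\eta).$$

These terms sum to $\Gamma\Phi(\sigma)+O(\xi^2\eta)$.

It remains to show that $D_j(\sigma)-D_j(\sigma')=O(\xi^2\eta)$ at chance steps. The weights of corresponding nodes in the two trees differ by $O(\xi)$. Let $\mu_i$ be the sum of $|w|$ over the ends of round $i$, with $\mu_0=1$. We claim that

$$\mu_i(\sigma)-\mu_i(\sigma')=O(\xi\eta).\tag{16}$$

By Eq. (6), $\mu_i=\beta\mu_{i-1}+(1-\gamma)\sum\ell(w)$, summed over the starting nodes of round $i$. Split $\ell(w)$ into two parts.

- The part $(q_i-\pi)w_0+(p_i-\pi)w_1$ has coefficients $O(\eta)$. It therefore differs between the trees by $O(\xi\eta)$.
- The part $\Delta_0w_0+\Delta_1w_1$ is $O(\xi\eta)$ at a choice step, because $\Delta_0+\Delta_1=O(\xi\eta)$ and $w_0-w_1=O(\eta)$. At a chance step it differs between the trees by $O(\xi^2)$.

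Equation (16) follows by induction.

At a chance step $j$, both trees have the same $\Delta_0=\Delta_1=O(\xi)$. Since $h_k^j=1+O(\eta)$,

$$D_j(\sigma)-D_j(\sigma')=\Delta_0\big[\mu_{j-1}(\sigma)-\mu_{j-1}(\sigma')+O(\xi\eta)\big]=O(\xi^2\eta).\qquad\square$$

**Theorem 1:** Fix $b$ and a rational $\rho$ such that either $b\ge2$ and $\rho\ge500$, or $b\ge4$ and $\rho>2$. Then COST and ROOT are PSPACE-complete for tables with two states. In the repeatable model, both are PSPACE-hard for the same parameters.

**Proof:** We first restore Assumption (3). Choose a polynomially large $H\ge J$ with $\rho2^{-H}\le\eta^7$. Put $4H$ copies of the plain probe and of each auxiliary test into the table. This does not change $V$.

Stop $T_\sigma$ after $H$ rounds. The cost rises by at most $\eta^7$. The resulting tree uses each probe of a step at most once on any path, and there are enough copies of the other tests. By Lemma 5,

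$$\min_\sigma C(\sigma)=V(Q)\le C_{\rm opt}\le V(Q)+\eta^7 .\tag{17}$$

Let $\sigma_+$ be the strategy that always selects $+1$. It uses one probe throughout each round, so $C(\sigma_+)$ is computable in polynomial time by a recursion like Eq. (8). The number $\Phi(\sigma_+)$ is computable directly from Eq. (3). Put

$$c=C(\sigma_+)+\Gamma\big[\Phi_0-\Phi(\sigma_+)\big].$$

By Lemmas 2 and 6, winning strategies have $C(\sigma)\le c-\Gamma/2$, and all others have $C(\sigma)\ge c+\Gamma/2$. Also $\eta^7<\Gamma/2$, since $\Gamma$ is a constant multiple of $\eta^6$. Thus each of the inequalities $C_{\rm opt}\le c$ and $V(Q)\le c$ holds exactly when sentence (2) is true. This proves the hardness of COST.

The same estimates and Lemma 5 give the following fact.

(∗) If the sentence is true, every tree of cost at most $V(Q)+\eta^7$ follows a winning strategy in its first $J$ rounds.

Given a quantified Boolean sentence $\psi$, apply the reduction to

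$$\exists y_1\,\big[(y_1=1\wedge\psi)\vee(y_1=-1\wedge\neg\psi)\big].\tag{18}$$

We convert it to prenex clause form with $y_1$ outermost. This sentence is true, and its unique winning first move records the truth value of $\psi$. By Eq. (17) and (∗), an optimal tree in either model begins with the probe of step 1 for $s=1$ exactly when $\psi$ is true. This proves the hardness of ROOT.

Membership in PSPACE was shown in Sect. 2. □

The condition $\rho>2$ cannot be weakened. For $\rho\le2$, a single leaf costs at most 1 and is optimal.

The theorem also limits what lower bounds can achieve and how optimal trees can be stored. An observation similar to part (ii) below was made for general partially observed problems in Ref. [8].

**Corollary 1:** Consider two-state tables with $b$ and $\rho$ as in Theorem 1.

(i) Unless NP = PSPACE, no proof system checkable in polynomial time has polynomial-length proofs of all true inequalities $C_{\rm opt}>c$. This includes branch-and-bound searches with any polynomial-time lower bound and any branching order.

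(ii) Unless PSPACE $\subseteq$ P/poly, there is a family of tables for which no polynomial-size circuits compute the next move of an optimal tree from the history.

**Proof:** Part (i) holds because PSPACE is closed under complement.

For (ii), take polynomial-size quantified formulas $\psi(y')$ whose free variables $y'$ encode inputs to a PSPACE-complete language. Prefix Eq. (18) by $\forall y'$, and apply the reduction. Given $y'$, run the circuit through the first $|y'|$ rounds, supplying $y'$ as the probe outcomes and "no" for the auxiliary tests. By (∗), the next probe reveals $\psi(y')$. □

## 6. Repeatable Tests

In the repeatable model, an optimal move depends only on the odds. With one test, it changes at no more than two thresholds [4]. With a choice of tests, it can change exponentially often.

**Corollary 2:** For every rational $\rho\ge500$ and every $n$, there are $7n+4$ repeatable binary tests for which every optimal rule changes its test at least $2^n-1$ times as the odds increase.

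**Proof:** Apply Sect. 5 to
$$\forall y_0\cdots\forall y_{n-1}\,\exists y'_0\cdots\exists y'_{n-1}:\quad\sum_i2^i(y_i-y'_i)=0 .$$
There are $n+1$ chance probes, $6n$ choice probes and three other tests. By Eq. (11), the $2^n$ ends of round $n$ have odds ordered as the numbers $\sum_i2^iy_i$. By (∗), the next probe must select $y'_0=y_0$. This sign alternates along the order. □

We next let $\rho$ belong to the input. Trees of exponential depth then become relevant, and an exact identity replaces the expansions of Sect. 5.

**Definition:** A *vector game* has a starting position $y^0\in\mathbb Z^d$ and a list of *options*. Each option is a triple of vectors, not necessarily distinct. The player selects an option, and an opponent adds one of its vectors to the position. The player *wins* if she has a finite strategy tree with all leaves at position $0$.

**Lemma 7:** Deciding whether the player wins is EXPTIME-hard. This holds even when all vectors have entries in $\{-1,0,1\}$, and the game comes with an integer $2\le h\le d$ and a vector $a\in\{0,\dots,2^h\}^d$ such that $a\cdot y^0=1-2^h$ and $a\cdot u=1$ for every vector $u$ of every option.

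The proof is given in Appendix 2.

**Theorem 2:** In the repeatable model with two states and five outcomes, and with $\rho$ given in the input, deciding whether $V(Q)\le c$ is EXPTIME-hard. In particular, this problem has no polynomial-time algorithm.

**Proof:** Take a game from Lemma 7, and put $\delta=2^{-h-2}\le1/16$. We need multiplicatively independent positive rationals $g_1,\dots,g_d$ with

$$|\ln g_i-a_i\delta|\le\delta^5/d .$$

Let $\nu_1,\dots,\nu_d$ be the first odd primes and let $P$ be their product. Take $g_i=\nu_i(M_iP+1)/2^L$ for suitable integers $M_i$ and $L$. The exponent of $\nu_j$ in $g_i$ is 1 if $i=j$ and 0 otherwise, which gives independence. Numbers of this form are spaced at most $P^2/2^L$ apart, so they can be found in polynomial time.

Put $z(y)=\prod_ig_i^{y_i}$. Position $y$ is represented by the odds $2z(y)$. These odds equal 2 exactly when $y=0$. The prior has odds $2z(y^0)\ge2e^{-1/4}>1$.

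Every vector $u$ of an option satisfies $|\ln z(u)-\delta|\le\delta^5$. Let $z_*>1$ be the least of these $z(u)$, and put

$$c_0=\frac1{1-z_*^{-2}},\qquad c_1=\frac1{1-z_*^{-1}},\qquad\rho=c_0+c_1 .$$

Then $1\le c_0\le c_1\le2/\delta$ and $\rho\le4/\delta$.

Each option $(u_1,u_2,u_3)$ becomes a test. Its three *game outcomes* have probabilities

$$P(i|0)=\frac1{3z(u_i)^2},\qquad P(i|1)=\frac1{3z(u_i)},$$

so outcome $i$ multiplies the odds by $z(u_i)$. Let $T_k=1-\sum_iP(i|k)$. There are two further outcomes, $R_0$ and $R_1$. Under state $k$, outcome $R_{1-k}$ has probability

$$\epsilon_k=(c_kT_k-1)/\rho,$$

and $R_k$ has probability $T_k-\epsilon_k$. Since $0\le T_k-1/c_k\le4\delta^5$, we have

$$0\le\rho\epsilon_k\le8\delta^4,\qquad T_k-\epsilon_k\ge\delta/4 .$$

Consider a tree that always makes a minimizing move in Eq. (1). At odds at least $\rho$ it stops, because $\rho w_0<|w|$.

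Suppose it observes $R_k$ at a node with odds between 1 and $\rho$. Naming $k$ then costs

$$\rho\epsilon_{1-k}w_{1-k}\le32\delta^3w_k<\delta w_k/4 .$$

Any other move costs at least $\delta w_k/4$, so the tree names $k$.

Each game outcome multiplies the odds by at least $z_*$. The tree is therefore finite, and it attains $V(Q)$. Its leaves reached through game outcomes alone have odds above 1 and name state 1. Call them *game leaves*.

Now define

$$U(w)=c_0w_0+c_1w_1-\frac{c_1w_1^2}{4w_0}=\rho w_0-\frac{c_1w_0}4\Big(\frac{w_1}{w_0}-2\Big)^2 .$$

Every test $t$ satisfies the exact identity

$$U(w)=|w|+\rho\epsilon_0w_0+\rho\epsilon_1w_1+\sum_{i=1}^3U(w^{t,i}).$$

The linear terms agree by the definition of $\epsilon_k$. The remaining terms agree because each game outcome divides $w_1^2/w_0$ by 3.

Hence any finite tree that names $k$ after $R_k$, and names 1 at its game leaves, has cost

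$$U(Q)+\frac{c_1}4\sum_{\text{game leaves}}w_0\Big(\frac{w_1}{w_0}-2\Big)^2 .$$

Thus $V(Q)\le U(Q)$ exactly when some such tree has odds 2 at every game leaf. This is the condition that the player wins. Taking $c=U(Q)$ completes the reduction. The last assertion follows from P $\ne$ EXPTIME. □

## 7. Conclusion

Exact design of a probabilistic decision tree is PSPACE-complete with two states, binary tests and a fixed weight $\rho\ge500$. With four or more outcomes, the two-state problem changes from trivial to PSPACE-complete at $\rho=2$. Improved lower bounds can help on particular tables, but they cannot give a polynomial-time exact method unless P = PSPACE. With repeatable five-outcome tests and $\rho$ in the input, exact computation of the cost is intractable without any assumption.

The reductions use exponentially small differences in cost. They do not show that approximation is hard, and they say nothing about random tables such as those in the experiment of Ref. [1]. Our proofs also do not cover binary tests with $2<\rho<500$, a range that includes the weights used in that experiment. For the repeatable model, we have not proved an upper bound matching Theorem 2.

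## Appendix 1

This appendix proves Lemma 3. Here the constants in $O(\cdot)$ depend only on $\rho$.

At a node where the state is certain, every move other than naming it has regret at least the weight of that node. Within a round, this weight is at least a constant times $|w|$.

With four outcomes, the only other departure is to stop at the start. This costs $(\rho/2-O(\varepsilon))|w|$, whereas $V(w)\le v|w|$ and $v<\rho/2$. The lemma follows in this case.

For binary tests, let $V_0$ be the value function with only $t_0$, $t_1$ and the plain probe. Define a homogeneous function $L$ by $L(1,2^k)=L(2^k,1)=L_k$, and put $L=0$ when a coordinate vanishes. The numbers $L_0,\dots,L_8$ are listed below, and $L_k=500$ for $k\ge9$.

The last three rows give $|w|+\sum_oL(w^{t,o})$ at $w=(1,2^k)$. The last row is rounded down.

| $k$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|---|
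| $L_k$ | 6.8 | 9.8 | 14.8 | 23.8 | 40.8 | 71 | 108 | 180 | 324 |
| $t_1$ | 6.9 | **9.8** | **14.8** | **23.8** | **40.8** | 73.8 | 136 | 237 | 437 |
| $t_0$ | 6.9 | 10.4 | 16.9 | 29.4 | 52.5 | 87 | 155 | 291 | 507 |
| plain probe | **6.8** | 9.97 | 14.83 | 24.2 | 42.4 | 71.6 | 108.3 | 180.8 | 324.8 |

Each of these entries is $1+2^k$ plus the following quantity.

- For $t_1$, it is $L_{k-1}$ if $k\ge1$, and $L_1/2$ if $k=0$.
- For $t_0$, it is $L_{k+1}/2$.
- For the plain probe, it is $\big(L_{k+4}+2^{\min(k,4)}L_{|k-4|}\big)/17$.

Every entry is at least $L_k$. For $k\ge9$, the term $1+2^k$ alone exceeds $L_k$. Also $L_k\le500\le\rho$. Thus Lemma 1(ii) gives $L\le V_0$.

The bold entries are the moves of plain rounds. Following them costs exactly $L_k$ for $k\le4$. Hence $V_0=L$ at these weights, and every other move there has regret at least $0.03$. The same holds with the states exchanged.

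Now add the other probes. Their outcome weights differ from those of the plain probe by at most $2\varepsilon|w|$ in total. By Lemma 1(i), every available test satisfies

$$V_0(w)\le(1+2\rho\varepsilon)|w|+\sum_oV_0(w^{t,o}).$$

Lemma 1(ii) then gives

$$\frac{V_0}{1+2\rho\varepsilon}\le V\le V_0 .$$

In a round begun at $|x(w)|\le\varepsilon$, each testing node has weight at least a constant times $|w|$. After scaling, its weight is within $O(\varepsilon)$ of $(1,2^k)$ or $(2^k,1)$ for some $k\le4$.

By the last display and Lemma 1(i), each scaled regret there is within $O(\varepsilon)$ of the corresponding regret for $V_0$, where every probe corresponds to the plain probe. For small $\varepsilon$, all departures therefore retain a regret of at least $\varepsilon|w|$. □

## Appendix 2

This appendix proves Lemma 7. Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space [17]. We may assume that the machine stays within $n$ cells, has two transitions at each nonhalting configuration, and halts on every path within exponentially many steps. Choose a polynomially large $h\ge2$ such that $2^h-1$ exceeds the running time plus $n$.

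Use a unit vector $[q,i]$ for each machine state $q$ and head position $i$, and a unit vector $\langle i,\alpha\rangle$ for each cell $i$ and symbol $\alpha$. Add unit vectors $\tau_0,\dots,\tau_n$, called *tokens*. A configuration is represented by the sum of its state vector and its $n$ cell vectors. The starting position is the initial configuration plus all tokens.

Each triple $(q,i,\alpha)$ has a *check vector*

$$-[q,i]-\langle i,\alpha\rangle-\tau_0-\tau_i .$$

A transition from it that writes $\alpha'$, enters $q'$ and moves to cell $i'$ has the *step vector*

$$-[q,i]-\langle i,\alpha\rangle+[q',i']+\langle i,\alpha'\rangle .$$

The *machine options* for $(q,i,\alpha)$ are as follows.

- If $q$ is existential, there are two options. Each contains the check vector and one step vector.
- If $q$ is universal, one option contains the check vector and both step vectors.
- If $q$ is accepting, one option contains only the check vector.
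- If $q$ is rejecting, there is no option.

Options that would move the head off the tape are omitted. There is also an *erasing option* with the single vector $-\langle i,\alpha\rangle-\tau_i$ for each $i$ and $\alpha$, and an *idle option* with the vector $0$. Vectors are repeated to form triples.

Suppose the machine accepts. The player follows an accepting strategy until the opponent takes a check vector. This happens at an accepting state at the latest. She then erases the other $n-1$ cells and idles. She can thus be at $0$ after exactly $2^h-1$ moves.

Suppose the machine rejects. While each machine option matches the current configuration, the opponent takes a step to a configuration from which the machine rejects. The token $\tau_0$ remains, so the position is nonzero.

If the player selects a machine option for a nonmatching $(q,i,\alpha)$, the opponent takes its check vector, and he takes every later check vector as well. Tokens never increase. To reach $0$, the player can therefore use no further machine option, and she can erase cell $i$ neither before nor after this move. But the mismatch leaves the coordinate $[q,i]$ or $\langle i,\alpha\rangle$ at $-1$, and no remaining option changes it. Hence she does not win.

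Finally, add counter coordinates with unit vectors $\omega_0,\dots,\omega_{h-1}$, all starting at $-1$. Replace each option by $h$ versions. The $k$-th version adds $\omega_k-\sum_{l<k}\omega_l$ to each of its vectors.

By selecting versions as in binary counting, the player brings these coordinates to $0$ in exactly $2^h-1$ moves. Conversely, a win in the new game projects to a win in the old one. Give $a$ the entry $2^k$ at $\omega_k$ and $0$ elsewhere. Then $a\cdot u=1$ for every vector of every option, and $a\cdot y^0=1-2^h$. □
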